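# A Short Proof of the Batch Bayesian Quadrature Bound via a Bias–Variance Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Bayesian quadrature by kernel recombination has a guarantee due to Adachi et al. (2022): the expected posterior standard deviation of the integral is at most a low-rank approximation term plus a Monte Carlo term. Existing proofs estimate the two terms separately in reproducing kernel Hilbert spaces and join them with a triangle inequality. We obtain both from one expectation, using a pointwise bound on the residual kernel and the variance of a real-valued sample mean. Under the same hypotheses, the argument gives a stronger, mean-square bound whose leading constant is optimal. It also halves a known bound for positively weighted kernel quadrature.

## 1 Introduction

Comparing Bayesian models means integrating a likelihood against a prior. When each likelihood value costs a simulator run, one wants to use few values and to compute them in parallel. Bayesian quadrature (BQ) [10] models the integrand as a Gaussian process (GP), and judges a batch of evaluation points by the posterior variance it leaves in the integral.

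Adachi et al. [1] choose such a batch by drawing a large importance sample and compressing it to $n$ points. The compression preserves the integrals of $n-1$ test functions taken from a low-rank approximation of the kernel. Their Theorem 1 bounds the uncertainty that remains. Its proof converts the posterior variance into a worst-case error and splits that error at the uncompressed sample. A lemma on mean embeddings handles one part, and a second Hilbert space handles the other.

This paper shows that the split is unnecessary. The posterior variance is at most a sum of $n$ squares of shifted sample means, and the expectation of that sum gives the theorem. The result is stated in Section 5, and Appendix A.1 contains the whole proof.

## 2 Background

A kernel is a symmetric positive semi-definite function on $\mathbb R^d\times\mathbb R^d$. All functions, including the rule that selects the batch, are measurable. For a signed measure $\nu$, we write $\nu(h)=\int h\,\mathrm d\nu$ and denote its total variation measure by $|\nu|$.

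**Bayesian quadrature.** Let $\mu$ be a probability measure with density $f$. Let $\ell\sim\mathcal{GP}(m,K)$ with $\int\sqrt{K(x,x)}f(x)\,\mathrm dx<\infty$, and let $Z_f=\mu(\ell)$. The mean $m$ affects no variance, so we take $m=0$.

For fixed nodes $\mathbf X$, the integral $Z_f$ and the values $\ell(\mathbf X)$ are jointly Gaussian. The conditional variance of $Z_f$ given these values therefore depends only on the nodes, and we denote it by $\operatorname{var}[Z_f\mid\mathbf X]$. For random nodes, the notation means this function evaluated at those nodes.

If $\nu$ is $\pm\mu$ plus a finite combination of point masses, then

$$
\operatorname{var}[\nu(\ell)]=\iint K(x,y)\,\mathrm d\nu(x)\,\mathrm d\nu(y). \tag{1}
$$

This is Fubini's theorem, which applies because $\mathbb E|\ell(x)\ell(y)|\le\sqrt{K(x,x)K(y,y)}$.

**Importance sampling.** Let $g$ be a probability density with $f=\lambda g$ for some function $\lambda\ge0$. As in [1], we call $(f,g)$ a density pair with weight $\lambda$. An independent sample $\mathbf X_{\rm rec}=(X_1,\dots,X_N)$ from $g$, with weights $\mathbf w_{\rm rec}=\lambda(\mathbf X_{\rm rec})$, defines the measure

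$$
R=\frac1N\sum_{j=1}^N\lambda(X_j)\,\delta_{X_j}.
$$

**Kernel recombination.** Let $K_0(x,y)=\sum_{i=1}^{n-1}\varphi_i(x)\varphi_i(y)$ be an $(n-1)$-dimensional kernel, with any coefficients absorbed into the $\varphi_i$ (see Appendix B). Suppose that $K_1=K-K_0$ is a kernel, and put

$$
k(x)=\sqrt{K_1(x,x)}.
$$

Choose $n$ sample points $\mathbf X_{\rm quad}=(x_j)$ and weights $\mathbf w_{\rm quad}=(w_j)$ with $w_j\ge0$, and set $Q=\frac1N\sum_{j=1}^n w_j\delta_{x_j}$. This choice is a *proper kernel recombination* for $K_0$ [1] if $Q(1)=R(1)$ and

$$
Q(\varphi_i)=R(\varphi_i)\quad(1\le i\le n-1),\qquad Q(k)\le R(k). \tag{2}
$$

## 3 Related works

**Bayesian quadrature.** Wagstaff et al. [12] introduced batch selection for BQ, and Mahsereci and Karvonen [8] survey the field. The proof in [1] starts from the identity between the posterior variance and the least squared worst-case error in the reproducing kernel Hilbert space (RKHS) [5]; see [6] for the general correspondence. Working directly with the variance of a linear estimator, as we do, is classical. Schoenfelder and Cambanis [11], for example, study random designs through their mean squared error.

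**Kernel quadrature.** Hayakawa, Oberhauser and Lyons [3] applied recombination [7] to kernel quadrature. They showed that the error of a positive rule that is exact for $K_0$ is controlled by the diagonal of $K_1$. For a recombined sample, they apply this estimate between $Q$ and $R$ and then add the RKHS distance from $R$ to $\mu$. Adachi et al. [1] extend that argument to importance sampling. Its most compact form known to us is in [4, Section 5.1], which treats $g=f$ and quotes the estimate for exact rules.

**The residual as an extra feature.** The closest argument to ours is Hayakawa's [2, Proposition 5], developed for reweighting a fixed pool of points. There $K$ is bounded, $K_0$ is a Mercer truncation and the weights are convex. The proposition says that a rule integrating $(\varphi_1,\dots,\varphi_{n-1},k)$ to Euclidean accuracy $\varepsilon$ has worst-case error at most $2\mu(k)+\varepsilon$. Treating $k$ as an $n$-th feature, and bounding $|K_1(x,y)|$ by $k(x)k(y)$ inside the squared error, both appear in that work. We claim no novelty for them or for the resulting inequality (5) below.

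That proposition does not directly give the theorem of [1]. Apart from its narrower setting, it needs $|Q(k)-\mu(k)|$ to be small, whereas (2) bounds $Q(k)$ only from above. What we add is the passage from (5) to the theorem by a single second-moment computation.

## 4 Proposed method: one expectation for both errors

**General idea.** We compare $Q$ with $\mu$ directly. The kernel $K_0$ contributes the squares of $R(\varphi_i)-\mu(\varphi_i)$ to the squared error. The kernel $K_1$ contributes at most the square of $R(k)+\mu(k)$. Because of the plus sign, the one-sided constraint in (2) is enough.

The first $n-1$ of these quantities are centred, and the last has mean $2\mu(k)$. That mean is the approximation term of the theorem. The $n$ variances together give the Monte Carlo term, because $\varphi_1^2+\dots+\varphi_{n-1}^2+k^2$ is the diagonal of $K$.

**Summary of contribution.** Table 1 compares the two proofs. The earlier one is built around the RKHS distances from $Q$ to $R$ and from $R$ to $\mu$. Neither distance has to be estimated here.

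*Table 1: What each proof uses.*

| Task | Proof in [1] | This proof |
|---|---|---|
| Bound the posterior variance | BQ–RKHS equivalence and the embedding formula for the worst-case error | Law of total variance and (1) |
| Separate the two errors | Triangle inequality at $R$ | Not needed |
| Control the residual | Subtraction of Gram forms, then norm estimates in the RKHS of $K_1$ | A $2\times2$ determinant |
| Control the sampling error | Lemma on importance-sampled mean embeddings | Variance of a real sample mean |
| Conclusion | Mean of the standard deviation | Mean of the variance |

## 5 Convergence analysis

Inequality (4) below is Theorem 1 of [1], with the same hypotheses and constants. Inequality (3) strengthens it.

**Theorem 1.** *Let $\ell\sim\mathcal{GP}(m,K)$, let $(f,g)$ be a density pair with weight $\lambda$, and assume $\int\sqrt{K(x,x)}f(x)\,\mathrm dx<\infty$. Let $K=K_0+K_1$, where both summands are kernels and $K_0$ is $(n-1)$-dimensional. Draw the $N$ points $\mathbf X_{\rm rec}$ independently from $g$, and define*

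$$
C_{K,f,g}=\int K(x,x)\lambda(x)f(x)\,\mathrm dx-\iint K(x,y)f(x)f(y)\,\mathrm dx\,\mathrm dy .
$$

*Then every proper kernel recombination $(\mathbf w_{\rm quad},\mathbf X_{\rm quad})$ of $(\lambda(\mathbf X_{\rm rec}),\mathbf X_{\rm rec})$ for $K_0$ satisfies*

$$
\mathbb E\big[\operatorname{var}[Z_f\mid\mathbf X_{\rm quad}]\big]\le 4\left(\int\sqrt{K_1(x,x)}\,f(x)\,\mathrm dx\right)^{2}+\frac{C_{K,f,g}}N, \tag{3}
$$

*and consequently*

$$
\mathbb E\Big[\sqrt{\operatorname{var}[Z_f\mid\mathbf X_{\rm quad}]}\Big]\le 2\left(\int K_1(x,x)f(x)\,\mathrm dx\right)^{1/2}+\sqrt{\frac{C_{K,f,g}}N}. \tag{4}
$$

The factors $4$ in (3) and $2$ in (4) cannot be lowered (Appendix A.2).

The argument also applies to the rule of [3, Theorem 1], which has $g=f$ and constrains $k^2$ in place of $k$. It reduces the bound on that rule's mean squared worst-case error from $8\mu(k^2)+2C_{K,f,f}/N$ to $4\mu(k^2)+C_{K,f,f}/N$ (Appendix A.3).

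## 6 Discussion

The two terms in the guarantee of [1] come from the squared bias and the variance in one second moment. Computing them together removes the RKHS estimates from the proof and the cross term from the squared bound.

Like the original, the theorem covers one batch with a fixed kernel, and does not address warping or hyperparameter updates. Its leading constant is optimal over all kernels and proper recombinations, but particular rules can do better. Neumayer et al. [9], for instance, obtain sharper spectral bounds for positive rules by a different construction.

## A Convergence analysis

### A.1 Proof of Theorem 1

Write $V=\operatorname{var}[Z_f\mid\mathbf X_{\rm quad}]$, so that (3) reads $\mathbb E[V]\le4\mu(k)^2+C_{K,f,g}/N$.

*Proof.* We may assume $C_{K,f,g}<\infty$. Set $\varphi_n=k$. Then $\sum_{i=1}^n\varphi_i(x)^2=K(x,x)$, so every $\varphi_i$ is $\mu$-integrable.

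The $2\times2$ Gram determinants of $K_1$ are nonnegative, which means $|K_1(x,y)|\le k(x)k(y)$. Integrating $K=K_0+K_1$ therefore gives, for $\nu$ as in (1),

$$
\iint K\,\mathrm d\nu\,\mathrm d\nu\;\le\;\sum_{i=1}^{n-1}\nu(\varphi_i)^2+\big(|\nu|(k)\big)^2. \tag{5}
$$

Fix the sample. The observed values determine $Q(\ell)$, so subtracting it from $Z_f$ leaves the conditional variance unchanged. The law of total variance then gives $V\le\operatorname{var}[Z_f-Q(\ell)]$. Apply (1) and (5) to $\nu=Q-\mu$. Since $|\nu|\le Q+\mu$, the constraints (2) yield

$$
V\;\le\;\sum_{i=1}^{n-1}\big(R(\varphi_i)-\mu(\varphi_i)\big)^2+\big(R(k)+\mu(k)\big)^2. \tag{6}
$$

Now average over the sample. As $\lambda g=f$, each $R(\varphi_i)$ is an average of $N$ independent variables with mean $\mu(\varphi_i)$ and second moment $\mu(\lambda\varphi_i^2)$. The first $n-1$ brackets in (6) thus have mean zero, and the last has mean $2\mu(k)$. Using $\mathbb E[Y^2]=(\mathbb EY)^2+\operatorname{var}[Y]$ on each bracket,

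$$
\mathbb E[V]\;\le\;4\mu(k)^2+\frac1N\sum_{i=1}^{n}\Big(\mu(\lambda\varphi_i^2)-\mu(\varphi_i)^2\Big). \tag{7}
$$

Here $\sum_{i=1}^n\mu(\lambda\varphi_i^2)=\int K(x,x)\lambda(x)f(x)\,\mathrm dx$, and (5) with $\nu=\mu$ gives $\sum_{i=1}^n\mu(\varphi_i)^2\ge\iint K\,\mathrm d\mu\,\mathrm d\mu$. So the sum in (7) is at most $C_{K,f,g}$, which proves (3).

Finally, (4) follows from $\mathbb E\sqrt V\le\sqrt{\mathbb EV}$, $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $\mu(k)^2\le\mu(k^2)$. ∎

### A.2 Optimality of the leading constant

Let $f=g$ be uniform on $[0,1]$, let $n=2$, and fix $t>0$ and $0<\varepsilon<1$. Put $s(x)=-1$ for $x\le\varepsilon$ and $s(x)=1$ otherwise. For independent standard normal variables $\xi$ and $\eta$, take

$$
\ell(x)=\sqrt t\,\xi+s(x)\eta,\qquad K_0(x,y)=t,\qquad K_1(x,y)=s(x)s(y).
$$

Then $k\equiv1$ and $C_{K,f,g}=4\varepsilon(1-\varepsilon)\le1$. Both $\varphi_1$ and $k$ are constant, so the measure $Q$ with mass $1/2$ at each of the two smallest sample points is a proper recombination.

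With probability tending to one as $N\to\infty$, both points lie in $[0,\varepsilon]$. On that event, both observations equal $y=\sqrt t\,\xi-\eta$, while $Z_f=y+2(1-\varepsilon)\eta$. Hence

$$
V=4(1-\varepsilon)^2\operatorname{var}[\eta\mid y]=4(1-\varepsilon)^2\,\frac{t}{t+1}.
$$

Letting $N\to\infty$, and then $t\to\infty$ and $\varepsilon\to0$, shows that neither the $4$ in (3) nor the $2$ in (4) can be reduced.

### A.3 Worst-case error of positively weighted quadrature

For a finite rule $Q$, the squared worst-case error over the unit ball of the RKHS is $\operatorname{wce}(Q)^2=\iint K\,\mathrm d\nu\,\mathrm d\nu$ with $\nu=Q-\mu$ [3, Eq. (14)].

In [3, Theorem 1 and Eq. (6)], the sample is drawn from $\mu$, and $Q$ is a probability measure with $Q(\varphi_i)=R(\varphi_i)$ for $i<n$ and $Q(k^2)\le R(k^2)$. Then $Q(k)^2\le R(k^2)$, so (5) gives

$$
\operatorname{wce}(Q)^2\le\sum_{i=1}^{n-1}\big(R(\varphi_i)-\mu(\varphi_i)\big)^2+2R(k^2)+2\mu(k)^2 .
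$$

The expectation of the sum consists of the first $n-1$ variances in (7), so it is at most $C_{K,f,f}/N$. Therefore

$$
\mathbb E\big[\operatorname{wce}(Q)^2\big]\le4\mu(k^2)+\frac{C_{K,f,f}}N .
$$

## B Technical details: Q & A

**Q1: In [1] the low-rank kernel is written $\sum_i c_i\varphi_i(x)\varphi_i(y)$. Does taking $c_i=1$ lose generality?**

A1: No. When $c_i\ge0$, as for Nyström and Mercer approximations, replace $\varphi_i$ by $\sqrt{c_i}\,\varphi_i$.

For arbitrary signs, let $\psi=(\psi_1,\dots,\psi_r)^\top$ be a basis of the span of the $\varphi_i$, and write $K_0(x,y)=\psi(x)^\top A\psi(y)$ with $A$ symmetric. The vectors $\psi(x)$ span $\mathbb R^r$ and $K_0$ is a kernel, so $A$ is positive semi-definite. Use the entries of $A^{1/2}\psi$, padded with zeros. They are linear combinations of the original test functions, so (2) still holds.

**Q2: Which properties of the recombination does the proof use?**

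A2: Only (2) and the nonnegativity of the weights. The proof does not need $Q(1)=R(1)$, nor that the nodes belong to the sample, nor that there are exactly $n$ of them.
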